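# Decompounding under a nonlinear drift: stability in $H^{-1/2}$ and a Bernstein–von Mises theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $dY_t=-\nabla V(Y_t)\,dt+dL_t$ on the $d$-dimensional torus, where $L$ is a compound Poisson process with positive Lévy density $\nu$, and let $Y$ be sampled at a fixed distance $\Delta$. We assume that $V$ is real analytic and satisfies a generic non-degeneracy condition, and that $\Delta$ avoids a countable set depending on $V$ and $\nu$. Within bounded Hölder classes of positive densities, the transition law then determines $\nu$ with Lipschitz stability in $H^{-1/2}$, in every dimension and however large the jump intensity. For $\log\nu\in H^s$, $s>3d$, and an undersmoothing series prior, we deduce a Bernstein–von Mises theorem in total variation, efficient inference for $H^{1/2}$ functionals, and credible bands with asymptotically exact coverage. The distribution function of $\nu$ is recovered at rate $\sqrt{\log n/n}$ pointwise and $\log n/\sqrt n$ uniformly, and projected posterior draws recover $\nu$ at rate $n^{-s/(2s+d+1)}$. These rates are locally minimax if the intensity exceeds the maximum of the Laplacian of $V$ and $\partial_1V$ has finitely many critical points. The $\sqrt n$-theory of decompounding can thus be destroyed by an arbitrarily weak drift. An unknown $V$ in a known analytic class can be replaced by an estimator at no asymptotic cost.

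## 1. Introduction

When a jump process is recorded at fixed time intervals, its individual jumps are not seen, and recovering their law is a nonlinear inverse problem. For Lévy processes the Lévy–Khintchine formula solves this problem in the Fourier domain, and limit theorems and information bounds are well understood [3, 5, 18, 23]. Bayesian contraction rates were obtained in [9, 10]. Nickl and Söhl [20] proved a Bernstein–von Mises theorem at rate $1/\sqrt n$ for the distribution function of the Lévy measure of a compound Poisson process on the circle. They invert the information operator explicitly, and they assume that the intensity satisfies $\lambda\Delta<\pi$, without which their model is not identifiable.

The case for a likelihood-based method is strongest where no inversion formula exists. That is the usual situation once the state moves between jumps, as it does in storage and shot noise models. We consider
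$$dY_t=-\nabla V(Y_t)\,dt+dL_t,\qquad Y_t\in\mathbb T=\mathbb R^d/\mathbb Z^d,\tag{1}$$
with $L$ compound Poisson. The model of [20] is the case $d=1$, $V=0$. For a generic analytic $V$, and all $\Delta$ outside a countable set depending on the true parameters, the drift changes the problem in three ways.

- *Aliasing disappears.* A positive Hölder Lévy density is identifiable however large $\lambda\Delta$ is, and the inverse map is Lipschitz into $H^{-1/2}$ (Theorem 5).
- *Half a derivative is lost.* If $\lambda$ exceeds the maximal rate of volume contraction of the flow, the exponent $1/2$ is statistically sharp in every dimension (Theorem 8). It is the critical exponent for distribution functions, which are no longer estimable at rate $1/\sqrt n$.
- *Bayesian inference remains valid.* For Sobolev smoothness $s>3d$, an undersmoothing uniform series prior gives an asymptotically Gaussian posterior and exact credible bands, at rates matching the lower bounds (Theorems 6 and 7). The potential may be estimated beforehand if it lies in a known analytic class (Theorem 9).

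The mechanism is geometric. If exactly one jump occurs between two observations, its time is unknown, and each candidate time implies a different jump size. The data therefore see integrals of $\nu$ along curves. An oscillation of $\nu$ with frequency $\omega$ near the jump size $z$ survives this integration only near states $x$ where
$$\omega\cdot\big(\nabla V(x+z)-\nabla V(x)\big)=0 .$$
The left side has mean zero in $x$, so such states always exist, and stationary phase damps the oscillation by $|\omega|^{-1/2}$. To obtain a global estimate we must exclude cancellations between different stationary points, treat the degeneracy at $z=0$, and control transitions with several jumps.

For fixed $\Delta$, the earlier rate and inversion results known to us for jump laws in the presence of a state-dependent drift use a linear drift, where Fourier formulas persist [13, 15]. For nonlinear drifts, Koskela, Spanò and Jenkins [16] prove weak posterior consistency up to identifiability, without rates, in a model with an additional Brownian term. Continuous and high-frequency observations are treated in [25]. That low-frequency sampling creates ill-posedness was shown for scalar diffusions by Gobet, Hoffmann and Reiß [7]; see [19] for the Bayesian theory.

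Several ideas below come from elsewhere. The gain of half a derivative is that of velocity averaging [8], and our main estimate is a converse to it. Ellipticity followed by a compactness argument is the standard route to stability for X-ray transforms [22], whose Bayesian theory begins with [17]. Commutation of the generator with the transition operator was used for identification by Hansen and Scheinkman [11]. The Gaussian approximation in growing dimension follows the scheme of Ghosal [6], and the prior is a Fourier version of the one in [20].

Section 2 sets up the model and Section 3 states the results. Section 4 proves them from two analytic propositions, which are established in Sections 5 and 6. Section 7 shows that the assumptions are generic.

## 2. Model and prior

### 2.1. Basic definitions

Put $e_k(x)=e^{2\pi ik\cdot x}$, $\hat h(k)=\int_{\mathbb T}he_k$, $\langle k\rangle=1+|k|$ and $\|h\|_{H^r}^2=\sum_k\langle k\rangle^{2r}|\hat h(k)|^2$. Lévy densities belong to
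$$\mathcal V_M=\{\nu:\ \nu\ge1/M,\ \|\nu\|_{C^{3/4}}\le M\}$$
for an arbitrary fixed $M$, and $\lambda=\int\nu$. The letters $c,C$ denote positive constants that may change from line to line.

Let $\Phi_t$ be the flow of $b=-\nabla V$, lifted to $\mathbb R^d$ when convenient. Write $\Phi_t'$ for its Jacobian matrix and $j_t=\det\Phi_t'$. Define
$$U_tf=f\circ\Phi_t,\qquad K_hf(x)=\int h(z)f(x+z)\,dz,$$
so that $K_he_k=\hat h(k)e_k$. The transition operators of (1) are
$$P_t^\nu=e^{-\lambda t}Q_t^\nu,\qquad Q_t^\nu=\exp\big(t(b\cdot\nabla+K_\nu)\big).$$

**Definition 1.** A real analytic Morse function $V$ is *admissible* if, for every $\omega\in\mathbb R^d\setminus\{0\}$, each of the functions
$$x\mapsto\partial_\omega V(x+z)-\partial_\omega V(x)\quad(z\in\mathbb T\setminus\{0\}),\qquad x\mapsto\partial_\zeta\partial_\omega V(x)\quad(\zeta\in\mathbb R^d\setminus\{0\})$$
has a zero at which its gradient does not vanish.

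Zeros always exist, so the requirement is only that one of them be regular. An example for $d=1$ is $V(x)=\cos2\pi x$. Nonzero multiples of an admissible potential are admissible.

**Definition 2.** The distance $\Delta$ is *resonant* for $(V,\nu)$ if $P_\Delta^\nu$ commutes with $K_h$ for some nonzero $h\in H^{-1/2}$, in the sense that
$$(\hat h(k)-\hat h(l))\,\langle P^\nu_\Delta e_k,e_l\rangle=0\qquad\text{for all }k,l\in\mathbb Z^d.\tag{2}$$

For $V=0$ every $\Delta$ is resonant. Otherwise resonance is exceptional.

**Proposition 3.** *(a) There is an integer $m_d$ with the following property. For every real analytic $V_0$ and Lebesgue-almost every real trigonometric polynomial $P$ of degree at most $m_d$, the potential $V=V_0+P$ is admissible and $\partial_1V$ has finitely many critical points.*

*(b) If $V$ is real analytic and non-constant and $\nu\in\mathcal V_M$, at most countably many $\Delta$ are resonant.*

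### 2.2. Likelihood, prior and posterior

We observe $X_i=Y_{i\Delta}$, $0\le i\le n$. With respect to $\mu_x(dy)=\delta_{\Phi_\Delta(x)}(dy)+dy$, the transition density $p_\nu(x,y)$ equals $e^{-\lambda\Delta}$ at $y=\Phi_\Delta(x)$ and $e^{-\lambda\Delta}q_\nu(x,y)$ elsewhere. Conditioning on the jump times gives
$$q_\nu(x,y)=\sum_{m\ge1}\int_{0<t_1<\dots<t_m<\Delta}\int_{\mathbb T^{m-1}}j_{t_m-\Delta}(y)\prod_{i=1}^m\nu\big(y_i-\Phi_{t_i-t_{i-1}}(y_{i-1})\big)\,dy_1\cdots dy_{m-1}\,dt,\tag{3}$$
where $t_0=0$, $y_0=x$ and $y_m=\Phi_{t_m-\Delta}(y)$. This is the integral kernel of $Q^\nu_\Delta-U_\Delta$.

By (3), $c\le p_\nu\le C$ uniformly on $\mathcal V_M$. The chain therefore satisfies Doeblin's condition, and its invariant law $\pi_\nu$ dominates a multiple of Lebesgue measure. We take the chain to be stationary with true density $\nu_0=e^{\theta_0}$, and write $\mathbb P,\mathbb E$ for its law and expectation.

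Let $(\phi_k)_{k\in\mathbb Z^d}$ be the real orthonormal trigonometric basis, with $\phi_k$ of frequency $\pm k$. Set
$$N=\lfloor n^\gamma\rfloor,\qquad E_N=\operatorname{span}\{\phi_k:|k|\le N\},\qquad D=\dim E_N\asymp N^d.$$
We write $f_N$ for the $L^2$-projection of $f$ onto $E_N$. The prior $\Pi$ is the law of
$$\theta=\sum_{|k|\le N}\langle k\rangle^{-d-1}\vartheta_k\phi_k,\qquad \vartheta_k\ \text{i.i.d. uniform on }[-B,B],$$
and we put $\nu=e^\theta$. The posterior $\Pi(\cdot\mid X)$ has $\Pi$-density proportional to $e^{\ell_n(\theta)}$, where $\ell_n(\theta)=\sum_{i=1}^n\log p_{e^\theta}(X_{i-1},X_i)$.

**Assumption 4.** The potential $V$ is admissible and $\Delta$ is not resonant for $(V,\nu_0)$. Moreover $\theta_0\in H^s$ for some $s>3d$, and
$$\sup_k\langle k\rangle^{d+1}|\langle\theta_0,\phi_k\rangle|<B,\qquad \frac1{2s}<\gamma<\frac1{6d}.$$

The potential is treated as known until Section 3.5.

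## 3. Main results

### 3.1. Stability and information geometry

We compare transition laws by
$$\mathsf d(\nu,\nu')^2=\iint(p_\nu-p_{\nu'})^2(x,y)\,\mu_x(dy)\,dx .$$

**Theorem 5.** *Let $V$ be admissible, let $\nu_0\in\mathcal V_M$, and suppose that $\Delta$ is not resonant for $(V,\nu_0)$. There are $C,\delta>0$ such that*
$$\|\nu-\nu'\|_{H^{-1/2}}\le C\,\mathsf d(\nu,\nu')$$
*for all $\nu,\nu'\in\mathcal V_M$ with $\|\nu'-\nu_0\|_\infty\le\delta$.*

Here $\nu$ need not be close to $\nu_0$, and $M$ is arbitrary. In particular $\nu_0$ is identifiable among all positive $C^{3/4}$ densities.

The score operator and the information norm are
$$Ag=\frac{d}{dt}\Big|_{t=0}\log p_{\nu_0e^{tg}},\qquad\|g\|_I^2=\mathbb E\,(Ag)^2(X_0,X_1).$$
The score is centred conditionally on $X_0$. Linearising Theorem 5 will give
$$\|g\|_{H^{-1/2}}\lesssim\|g\|_I\lesssim\|g\|_{L^2}.\tag{4}$$
This inequality replaces the explicit inverse of the information operator used in [20].

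### 3.2. A Bernstein–von Mises theorem in total variation

Let $u_1,\dots,u_D$ be a basis of $E_N$ that is orthonormal for $\|\cdot\|_I$. Define
$$\xi_i=\big(Au_j(X_{i-1},X_i)\big)_{j\le D},\qquad\Xi_n=\frac1{\sqrt n}\sum_{i=1}^n\xi_i,\qquad\theta[x]=\theta_{0,N}+\frac1{\sqrt n}\sum_{j\le D}x_ju_j .$$
Let $G$ be a standard normal vector in $\mathbb R^D$, independent of the data, and let $\bar\theta$ be the posterior mean.

**Theorem 6.** *Under Assumption 4, in $\mathbb P$-probability,*
$$\big\|\Pi(\cdot\mid X)-\mathcal L(\theta[\Xi_n+G]\mid X)\big\|_{TV}\to0,\qquad\sqrt n\,\|\bar\theta-\theta[\Xi_n]\|_I\to0.$$
*Moreover $\sup_{\mathcal C}|\mathbb P(\Xi_n\in\mathcal C)-\mathbb P(G\in\mathcal C)|\to0$, the supremum being over all convex Borel sets $\mathcal C\subset\mathbb R^D$.*

### 3.3. Functionals of the Lévy measure

Put $\bar\nu=e^{\bar\theta}$ and let $F_\nu(t)=\int_{[0,t_1]\times\dots\times[0,t_d]}\nu$ for $t\in[0,1]^d$. The information bound for $\int\psi\nu$ is the supremum of the Cramér–Rao bounds of one-dimensional submodels,
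$$\sigma_\psi^2=\sup_{g\neq0}\frac{\langle\psi\nu_0,g\rangle^2}{\|g\|_I^2}.$$

**Theorem 7.** *Let Assumption 4 hold.*

*(a) If $\psi\in H^{1/2}$, then $\sigma_\psi<\infty$. The posterior law of $\sqrt n\int\psi(\nu-\bar\nu)$ converges weakly in probability to $N(0,\sigma_\psi^2)$, and $\sqrt n\int\psi(\bar\nu-\nu_0)$ converges in distribution to the same limit.*

*(b) For $\alpha\in(0,1)$, let $R_n$ be the posterior $(1-\alpha)$-quantile of $\|F_\nu-F_{\bar\nu}\|_\infty$. Then*
$$\mathbb P\big(\|F_{\nu_0}-F_{\bar\nu}\|_\infty\le R_n\big)\to1-\alpha .$$
*Both $R_n$ and $\|F_{\bar\nu}-F_{\nu_0}\|_\infty$ are $O_{\mathbb P}(\log n/\sqrt n)$. For each $t$, $F_{\bar\nu}(t)-F_{\nu_0}(t)=O_{\mathbb P}(\sqrt{\log n/n})$.*

*(c) Let $J\asymp n^{1/(2s+d+1)}$ and $M_n\to\infty$. The projections $\nu_J$ of posterior draws satisfy, in probability,*
$$\Pi\big(\|\nu_J-\nu_0\|_{L^2}>M_nn^{-s/(2s+d+1)}\mid X\big)\to0.$$

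*The rates in (b) and (c) hold uniformly over true densities in $\mathcal U_\delta=\{\nu:\|\log\nu-\theta_0\|_{H^s}\le\delta\}$ if $\delta$ is small enough.*

### 3.4. Minimax lower bounds

Let $\kappa_V=\max_x\operatorname{tr}\nabla^2V(x)$.

**Theorem 8.** *Let $V$ be real analytic and let $\partial_1V$ have finitely many critical points. Let $\theta_0\in H^s$, $s>3d$, satisfy $\int\nu_0>\kappa_V$. For every $\delta>0$ there is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\text{estimators}}\ \sup_{\nu\in\mathcal U_\delta}\mathbb P_\nu(\mathrm{loss}\ge c\,r_n)>0$$
*in each of the following cases:*

1. *loss $\|\tilde\nu-\nu\|_{L^2}$ and $r_n=n^{-s/(2s+d+1)}$;*
2. *loss $|\tilde F(t)-F_\nu(t)|$ and $r_n=\sqrt{\log n/n}$, for almost every $t\in(0,1)^d$, with $c$ depending on $t$;*
3. *loss $\|\tilde F-F_\nu\|_\infty$ and $r_n=\log n/\sqrt n$.*

When the hypotheses of both theorems hold, the rates in Theorem 7 are therefore optimal, including the powers of $\log n$.

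### 3.5. Unknown potential

Let $\mathcal A$ be the set of real periodic functions that extend holomorphically to a given strip $\{\max_j|\operatorname{Im}x_j|<\rho_0\}$ and obey a given bound there. Let $\hat V$ be a measurable maximiser, over potentials in $\mathcal A$, of the number of indices $i$ for which the time-$\Delta$ flow maps $X_{i-1}$ exactly to $X_i$. Write $\hat\Phi$ for its flow. The *plug-in posterior* uses $\hat V$ in (3), and treats a transition as jump-free if $X_i$ is within distance $n^{-2}$ of $\hat\Phi_\Delta(X_{i-1})$.

**Theorem 9.** *Let Assumption 4 hold and let $V\in\mathcal A$. Then $\|\nabla\hat V-\nabla V\|_{C^r}=O_{\mathbb P}(n^{-a})$ for all $r,a>0$, and Theorems 6 and 7 hold for the plug-in posterior.*

### 3.6. Concluding remarks

**Weak drifts.** Fix $\nu_0$ and a potential $V$ as in Proposition 3(a). Theorem 8 applies to $\epsilon V$ for all small $\epsilon>0$. The rate $1/\sqrt n$ for the distribution function in [20] is thus lost under arbitrarily small perturbations of the dynamics.

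**Limitations.** The potential $V=0$ is not admissible, so our theorems do not contain those of [20]. The condition $s>3d$ has not been optimised, and the cut-offs are not adaptive. We do not know whether resonant distances actually occur for admissible $V$. The condition $\lambda>\kappa_V$ serves only to bound the invariant density from above, and we do not prove the lower bounds without it.

## 4. Proofs of the main theorems

### 4.1. The one-jump transform

Define
$$Z_t(x,z)=\Phi_t(x+z)-\Phi_t(x),\qquad v(x,z)=b(x+z)-b(x),$$
$$S_t\Psi(x,z)=j_t(x+z)\,\Psi\big(\Phi_t(x),Z_t(x,z)\big).$$
The $S_t$ form a group of bounded operators on $L^2(\mathbb T\times\mathbb T)$. If an operator $K$ has kernel $\Psi(x,y-x)$, then $U_tKU_{-t}$ has kernel $S_t\Psi(x,y-x)$. Regarding $h(z)$ as a function of $(x,z)$, put
$$Th=\int_0^\Delta S_th\,dt,$$
and let $\|Th\|$ be its norm in $L^2(\mathbb T\times\mathbb T)$. The next two propositions are proved in Sections 5 and 6.

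**Proposition 10.** *If $V$ is admissible, then for every $\Delta>0$,*
$$\|h\|_{H^{-1/2}}\lesssim\|Th\|+\|h\|_{H^{-1}},\qquad h\in L^2(\mathbb T).$$

**Proposition 11.** *Suppose that $0$ is a regular value of the first component $x\mapsto v_1(x,z_0)$. There are a neighbourhood of $z_0$ and an open symmetric cone $\Gamma_0$ around the first coordinate axis with the following property. For each smooth $\chi$ supported in that neighbourhood,*
$$\|T(\chi g)\|\lesssim\|g\|_{H^{-1/2}}$$
*for all trigonometric polynomials $g$ with spectrum in $\Gamma_0$.*

Transitions with several jumps contribute terms of lower order.

**Lemma 12.** *Uniformly in $\nu,\nu'\in\mathcal V_M$, with $h=\nu-\nu'$, we have $\|Q_\Delta^\nu-Q_\Delta^{\nu'}\|_{HS}\lesssim\mathsf d(\nu,\nu')$ and*
$$\|Th\|\lesssim\mathsf d(\nu,\nu')+\|h\|_{H^{-3/4}},\qquad\mathsf d(\nu,\nu')\lesssim\|Th\|+\|h\|_{H^{-3/4}}.$$

*Proof.* The form of $p_\nu$ gives $\mathsf d(\nu,\nu')\asymp|\hat h(0)|+\|Q_\Delta^\nu-Q_\Delta^{\nu'}\|_{HS}$, where $HS$ denotes the Hilbert–Schmidt norm. By Duhamel's formula,
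$$Q_\Delta^\nu-Q_\Delta^{\nu'}=\int_0^\Delta Q_t^\nu K_hQ_{\Delta-t}^{\nu'}\,dt .$$
Replacing both factors $Q$ by $U$ gives $\big(\int_0^\Delta U_tK_hU_{-t}\,dt\big)U_\Delta$, whose norm is comparable to $\|Th\|$. We also have
$$Q^\nu_t-U_t=\int_0^tQ^\nu_\tau K_\nu U_{t-\tau}\,d\tau=\int_0^tU_\tau K_\nu Q^\nu_{t-\tau}\,d\tau.$$
Hence every error term contains a factor $K_\nu U_\tau K_h$ or $K_hU_\tau K_{\nu'}$, and its other factors are bounded. Let $\Lambda e_k=\langle k\rangle^{3/4}e_k$. In
$$K_\nu U_\tau K_h=(K_\nu\Lambda)(\Lambda^{-1}U_\tau\Lambda)(\Lambda^{-1}K_h),$$
the first factor is bounded because $\nu\in C^{3/4}$, and the second because $U_\tau$ is bounded on Sobolev spaces. The third has Hilbert–Schmidt norm $\|h\|_{H^{-3/4}}$. The other product is treated in the same way. ∎

### 4.2. Proof of Theorem 5

If the theorem fails, there are $\nu_i,\nu_i'\in\mathcal V_M$ such that $\nu_i'\to\nu_0$ uniformly and $\mathsf d(\nu_i,\nu_i')=o(a_i)$, where $a_i=\|\nu_i-\nu_i'\|_{H^{-1/2}}>0$. Put $h_i=(\nu_i-\nu_i')/a_i$. Proposition 10 and Lemma 12 give
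$$1\lesssim o(1)+\|h_i\|_{H^{-3/4}}.$$
By compact embedding, a subsequence converges in $H^{-3/4}$ to some nonzero $h\in H^{-1/2}$.

Each $Q^\nu_\Delta$ commutes with its own generator. Therefore
$$a_i\,[Q_\Delta^{\nu_i'},K_{h_i}]=[Q_\Delta^{\nu_i'}-Q_\Delta^{\nu_i},\ b\cdot\nabla+K_{\nu_i}].$$
Apply both sides to $e_k$ and take the inner product with $e_l$, moving the derivative onto $e_l$ where necessary. For fixed $k,l$ the right side is $O(\mathsf d(\nu_i,\nu_i'))=o(a_i)$. Also $Q_\Delta^{\nu_i'}\to Q_\Delta^{\nu_0}$ in norm, by Lemma 12. Dividing by $a_i$ and passing to the limit yields (2) for $\nu_0$. This contradicts non-resonance. ∎

### 4.3. Proof of Theorem 6

Choose $M$ so that $\mathcal V_M$ contains all prior draws and a $C^{3/4}$-neighbourhood of $\nu_0$. Put $\varepsilon_n=\sqrt{D\log n/n}$. The restrictions on $\gamma$ say that
$$\sqrt n\,N^{-s}+D^3/\sqrt n\lesssim n^{-c}.\tag{5}$$

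**Step 1: expansion of the transition density.** For fixed jump times, the $m$-th term of (3) is obtained from $\delta_x$ by alternating transport and convolution. Consider its multilinear version with arguments $h_1,\dots,h_m$. By Young's inequality, for $p\in\{2,\infty\}$ and any $j$, its $L^p(dy)$-norm is at most
$$\frac{C^m}{m!}\|h_j\|_{L^p}\prod_{i\ne j}\|h_i\|_\infty,$$
uniformly in $x$. The series for $e^{-\lambda\Delta}$ obeys the same bounds. Thus, for $g$ in a bounded subset of $L^\infty$ and $r_g=p_{\nu_0e^g}/p_{\nu_0}-1$,
$$\|Ag\|_{L^p(\mathbb P)}\lesssim\|g\|_{L^p},\qquad\|r_g-Ag\|_{L^p(\mathbb P)}\lesssim\|g\|_\infty\|g\|_{L^p},\qquad p\in\{2,\infty\}.\tag{6}$$
Also $\theta\mapsto\log p_{e^\theta}$ is Lipschitz for the supremum norms on bounded sets.

Functions in $C^{3/4}$ are multipliers of $H^{\pm1/2}$, and $\pi_{\nu_0}\ge c\,dx$. Theorem 5 therefore gives
$$\|g\|_{H^{-1/2}}\lesssim\|\nu_0e^g-\nu_0\|_{H^{-1/2}}\lesssim\|r_g\|_{L^2(\mathbb P)}\qquad\text{whenever }\nu_0e^g\in\mathcal V_M.\tag{7}$$
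Apply this to $tg$ with $g$ smooth and let $t\to0$. This proves (4), which extends to $L^2$ by density. For $u\in E_N$ we also have
$$\|u\|_{L^2}\lesssim D^{1/2}\|u\|_{H^{-1/2}},\qquad\|u\|_\infty\lesssim D\|u\|_{H^{-1/2}}.\tag{8}$$

**Step 2: localisation.** Bernstein's inequality for stationary uniformly ergodic chains [21, Section 3], applied to the chain of pairs, states that for $\tau\ge1$, with probability at least $1-2e^{-\tau}$,
$$\Big|\sum_{i\le n}\big(f(X_{i-1},X_i)-\mathbb Ef\big)\Big|\lesssim\sqrt{n\tau}\,\|f\|_{L^2(\mathbb P)}+\tau\|f\|_\infty .$$
The support of $\Pi$ has an $n^{-3}$-net in supremum norm of cardinality $e^{O(n\varepsilon_n^2)}$. Hence, for any family $f_\theta$ that is Lipschitz in supremum norm, with probability tending to one and simultaneously for all $\theta$ in that support,
$$\Big|\sum_{i\le n}\big(f_\theta(X_{i-1},X_i)-\mathbb Ef_\theta\big)\Big|\lesssim n\varepsilon_n\|f_\theta\|_{L^2(\mathbb P)}+n\varepsilon_n^2\|f_\theta\|_\infty+n^{-1}.\tag{9}$$

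Write $g=\theta-\theta_0$ and take $f_\theta=\log(1+r_g)$. The likelihood ratios are bounded above and below, so $-\mathbb Ef_\theta\asymp\mathbb Ef_\theta^2\asymp\mathbb Er_g^2$. By (9),
$$-Cn(\mathbb Er_g^2+\varepsilon_n^2)\le\ell_n(\theta)-\ell_n(\theta_0)\le-cn\,\mathbb Er_g^2+Cn\varepsilon_n^2.$$
The set where all coefficients of $\theta-\theta_{0,N}$ are at most $1/n$ in modulus has prior mass at least $e^{-Cn\varepsilon_n^2}$. On it $\mathbb Er_g^2\lesssim\varepsilon_n^2$, by (5) and (6). For large $C_0$, the posterior mass of $\{\mathbb Er_g^2>C_0\varepsilon_n^2\}$ is therefore at most $e^{-n\varepsilon_n^2}$.

Off this set, (5), (7) and (8) give
$$\|g\|_{L^2}\lesssim D^{1/2}\varepsilon_n,\qquad\|g\|_\infty\lesssim D\varepsilon_n.\tag{10}$$
Then (6) gives $\|g\|_I\lesssim\varepsilon_n+D^{3/2}\varepsilon_n^2\lesssim\varepsilon_n$. So for large $C_1$ the posterior has mass at least $1-e^{-n\varepsilon_n^2}$ on
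$$\mathcal E_n=\{\theta[x]:|x|\le C_1\sqrt{D\log n}\}.$$
By (4) and (8), the bounds (10) and $\|g\|_I\lesssim\varepsilon_n$ hold throughout $\mathcal E_n$. There the coefficients of $\theta-\theta_{0,N}$ are $O(N^{1/2}\varepsilon_n)=o(N^{-d-1})$. For large $n$, the prior density is thus a positive constant on $\mathcal E_n$.

**Step 3: quadratic approximation.** Since $\mathbb Er_g=0$, (6) and (10) imply, uniformly on $\mathcal E_n$,
$$\mathbb Ef_\theta=-\tfrac12\mathbb Er_g^2+O(\|r_g\|_\infty\mathbb Er_g^2)=-\tfrac12\|g\|_I^2+O(D^{3/2}\varepsilon_n^3).$$
The function $f_\theta-Ag$ has $L^2(\mathbb P)$-norm $O(D^{3/2}\varepsilon_n^2)$ and supremum norm $O(D^2\varepsilon_n^2)$. Applying (9) to it yields
$$\ell_n(\theta)-\ell_n(\theta_0)=\sum_{i\le n}Ag(X_{i-1},X_i)-\frac n2\|g\|_I^2+O\Big(\frac{D^3\log^{3/2}n}{\sqrt n}\Big).$$
In the coordinates $x$, the posterior density on $\mathcal E_n$ is therefore proportional to
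$$\exp\big(-\tfrac12|x-\Xi_n+\beta_n|^2+O(n^{-c})\big),\qquad\beta_{n,j}=\sqrt n\langle u_j,\theta_{0,N}-\theta_0\rangle_I .$$
By (4) and (5), $|\beta_n|\lesssim n^{-c}$.

The $\xi_i$ are martingale differences with identity covariance, so $|\Xi_n|^2\le D\log n$ with probability tending to one. Both the posterior and $N(\Xi_n-\beta_n,I_D)$ then give mass at most $e^{-D}$ to the complement of $\mathcal E_n$. On $\mathcal E_n$ their densities have ratio $1+O(n^{-c})$. This proves the approximation in total variation.

Integrate $\eta\cdot(x-\Xi_n)$ against both densities, for an arbitrary unit vector $\eta$. The complement of $\mathcal E_n$ is negligible because $|x|\lesssim\sqrt n$ on the prior support. Writing $\bar\theta=\theta[\bar x]$, we obtain
$$|\bar x-\Xi_n|=O_{\mathbb P}(n^{-c}).\tag{11}$$

**Step 4: the law of the centring.** We use two facts about convex sets $\mathcal C\subset\mathbb R^D$.

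- The $\delta$-neighbourhood of $\partial\mathcal C$ has standard Gaussian measure $O(\delta D^{1/4})$ [1].
- For $k$ independent copies of a centred vector $\Upsilon$ with identity covariance, the probabilities that their normalised sum and $G$ lie in $\mathcal C$ differ by $O(D^{1/4}\mathbb E|\Upsilon|^3/\sqrt k)$ [2].

Split the indices into $k\asymp n/m$ blocks of length $m=\lceil D^{3/2}\log^4n\rceil$, separated by gaps of length $\lceil\log^2n\rceil$. Let $\Xi_n'$ be the sum of the $\xi_i$ over the blocks, divided by $\sqrt{km}$. By orthogonality,
$$\mathbb E|\Xi_n-\Xi_n'|^2\lesssim D\Big(\frac{\log^2n}m+\frac mn\Big)=o(D^{-1/2}).$$
By Doeblin's condition, the joint law of the blocks is within $o(1)$ of the product law in total variation.

By (4), (6) and (8), $|\xi_i|\lesssim D$, so $\mathbb E|\xi_i|^3\lesssim D^2$. Burkholder's inequality in Hilbert space gives the same bound for a block sum divided by $\sqrt m$. The second fact bounds the approximation error for $\Xi_n'$ by
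$$o(1)+CD^{9/4}\sqrt{m/n}\lesssim o(1)+D^3\log^2n/\sqrt n\to0.$$
Inner and outer parallel sets of convex sets are convex, so the first fact transfers the conclusion to $\Xi_n$. ∎

### 4.4. Proof of Theorem 7

By (5) and (10), uniformly over $\theta[x]\in\mathcal E_n$,
$$\Big\|\sqrt n\,(e^{\theta[x]}-\nu_0)-\nu_0\sum_jx_ju_j\Big\|_{L^2}\lesssim\sqrt n\,(N^{-s}+D^{3/2}\varepsilon_n^2)\lesssim n^{-c}.\tag{12}$$
For $\psi\in L^2$ put $l(\psi)=(\langle\psi\nu_0,u_j\rangle)_{j\le D}$. By (4),
$$|l(\psi)|=\sup_{u\in E_N\setminus\{0\}}\frac{\langle\psi\nu_0,u\rangle}{\|u\|_I}\lesssim\|(\psi\nu_0)_N\|_{H^{1/2}}.\tag{13}$$

(a) Trigonometric polynomials are dense in $L^2$, so $|l(\psi)|$ increases to $\sigma_\psi\lesssim\|\psi\|_{H^{1/2}}$. By (11) and (12), the two quantities in the statement equal $l(\psi)\cdot(x-\Xi_n)$ and $l(\psi)\cdot\Xi_n$ up to negligible errors. Now apply Theorem 6.

(b) Let $\psi_t$ be the indicator of the box defining $F_\nu(t)$, and put $l_t=l(\psi_t)$. The function $f=\psi_t\nu_0$ satisfies $\|f(\cdot+y)-f\|_{L^2}^2\lesssim|y|$ uniformly in $t$. Each dyadic frequency shell thus contributes $O(1)$ to $\|f_N\|^2_{H^{1/2}}$, and
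$$\sup_t|l_t|^2\lesssim\log n .$$
With (11) and (12), this gives the pointwise rate.

Let $\|x\|_*=\sup_t|l_t\cdot x|$. By (13), $|l_t-l_{t'}|\lesssim(N|t-t'|)^{1/2}$. Restricting $t$ to a grid of mesh $n^{-2}$ therefore changes $\|G\|_*$ by $O_{\mathbb P}(D/n)$. The Gaussian maximal inequality gives $\|G\|_*=O_{\mathbb P}(\log n)$.

Let $H_n$ be the distribution function of $\|G\|_*$. We claim that for each $c>0$,
$$\sup_r\big(H_n(r+n^{-c})-H_n(r)\big)\to0.\tag{14}$$
Taking $u=1$ in (13) shows that $|l_{(1,\dots,1)}|\gtrsim1$. Hence $H_n(r)\lesssim r$, and it suffices to consider $r\ge r_0$ for fixed $r_0>0$. Grid points with $|l_t|<1/\log n$ can then be discarded, since their maximum is $o_{\mathbb P}(1)$. Nazarov's inequality [4, Lemma A.1] says that the maximum of $p\ge2$ centred jointly Gaussian variables with standard deviations at least $\sigma$ lies in an interval of length $\delta$ with probability $O(\delta\sqrt{\log p}/\sigma)$. Applied to the remaining variables $\pm l_t\cdot G$, it proves (14).

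By (11) and (12), up to errors $O_{\mathbb P}(n^{-c})$ that are uniform on $\mathcal E_n$,
$$\sqrt n\|F_\nu-F_{\bar\nu}\|_\infty=\|x-\Xi_n\|_*,\qquad\sqrt n\|F_{\bar\nu}-F_{\nu_0}\|_\infty=\|\Xi_n\|_* .$$
By Theorem 6 and (14), the posterior distribution function of the first quantity and the sampling distribution function of the second are both uniformly close to $H_n$. For each small $\eta>0$, $\sqrt nR_n$ thus lies between the $(1-\alpha\pm\eta)$-quantiles of $H_n$ with probability tending to one. The coverage and the uniform rates follow.

(c) The vector $x=\Xi_n+G$ is centred with covariance $2I_D$. By (13),
$$\mathbb E\Big\|\Big(\nu_0\sum_jx_ju_j\Big)_J\Big\|_{L^2}^2=2\sum_{|k|\le J}|l(\phi_k)|^2\lesssim\sum_{|k|\le J}\langle k\rangle\lesssim J^{d+1}.$$
The bias is $O(J^{-s})$. Now use (12), Theorem 6 and Markov's inequality.

The constants in these rate bounds depend on the truth only through $M$, the $H^s$-norm, the margin in Assumption 4 and the constant in Theorem 5. All of these are uniform on $\mathcal U_\delta$ for small $\delta$. ∎

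### 4.5. Proof of Theorem 8

Invariance gives $\pi_\nu=e^{-\lambda\Delta}(\Phi_\Delta)_*\pi_\nu+f\,dx$ with $f$ bounded. Transport by $\Phi_\Delta$ multiplies the supremum of a density by at most $e^{\kappa_V\Delta}$. Iterating, $\pi_\nu$ has a uniformly bounded density for $\nu$ near $\nu_0$. For such $\nu$ the Kullback–Leibler divergence between the laws of the sample satisfies
$$\mathrm{KL}(\mathbb P_\nu,\mathbb P_{\nu_0})\lesssim1+n\,\mathsf d(\nu,\nu_0)^2 .$$

The full gradient of $(x,z)\mapsto v_1(x,z)$ vanishes only if $x$ and $x+z$ are both critical points of $\partial_1V$. This excludes finitely many $z$. By the parametric Sard theorem, the hypothesis of Proposition 11 holds for almost every $z_0$. By Fubini's theorem, for almost every $t$ we can choose such a point with $z_{0,1}=t_1$ and $0<z_{0,j}<t_j$ for $j\ge2$.

Take $\chi\ge0$ with small support and equal to one near $z_0$. Lemma 12 and Proposition 11 give
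$$\mathrm{KL}(\mathbb P_{\nu_0+\chi g},\mathbb P_{\nu_0})\lesssim1+n\|g\|_{H^{-1/2}}^2\tag{15}$$
for real $g$ with spectrum in $\Gamma_0$ and small $H^s$-norm. Such perturbations lie in $\mathcal U_\delta$, because $H^s$ is an algebra. We now use the two-point and Fano bounds of [24, Chapter 2].

*Case 1.* Choose an integer $m$ such that $\chi=1$ on a cube of side $1/m$. For $J\asymp n^{1/(2s+d+1)}$ let
$$g_\tau=aJ^{-s-d/2}\sum_k\tau_k\cos(2\pi k\cdot z),\qquad\tau_k\in\{0,1\}.$$
The sum is over $k\in(m\mathbb Z)^d\cap\Gamma_0$ with $k_1>0$ and $J\le|k|\le2J$, and $\|g_\tau\|_{H^s}\lesssim a$. By periodicity, $\|\chi(g_\tau-g_{\tau'})\|_{L^2}^2\ge m^{-d}\|g_\tau-g_{\tau'}\|^2_{L^2}$. The Varshamov–Gilbert bound provides $e^{cJ^d}$ alternatives at mutual distance $\gtrsim aJ^{-s}$. Their divergences are $O(1+a^2J^d)$ by (15). Fano's inequality applies for small $a$.

*Cases 2 and 3.* Now let $J=\lfloor n^{1/(8s+4)}\rfloor$ and
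$$g_y(z)=\sum_{J<j\le J^2}\sin\big(2\pi j(y-z_1)\big).$$
Then $\|g_y\|_{H^s}\lesssim n^{1/4}$ and $\|g_y\|^2_{H^{-1/2}}\asymp\log n$. Put $w(z_1)=\int\chi(z)\,dz_2\cdots dz_d$. Integration by parts gives
$$F_{\chi g_y}(y',t_2,\dots,t_d)=w(y')\sum_{J<j\le J^2}\frac{\cos2\pi j(y-y')}{2\pi j}+O(1).$$
For $y=y'$ near $t_1$ this is of order $\log n$. For $1/J\le|y-y'|\le1/2$ it is $O(1)$, by Abel summation.

In case 2, compare $\nu_0$ with $\nu_0+(n\log n)^{-1/2}\chi g_{t_1}$. The divergence is bounded and the separation is of order $\sqrt{\log n/n}$.

In case 3, use $\nu_0+an^{-1/2}\chi g_y$, with $y$ on a grid of mesh $1/J$ in a fixed small interval around $t_1$. There are $\asymp J$ alternatives, separated by $\gtrsim a\log n/\sqrt n$, with divergences $O(1+a^2\log n)$. Fano's inequality applies for small $a$. ∎

### 4.6. Proof of Theorem 9

**The flow map.** Call transition $i$ *free* if $X_i=\Phi_\Delta(X_{i-1})$. Truncating Fourier series shows that $\mathcal A$ has an $n^{-2}$-net in $C^1$ of cardinality $e^{O(m)}$, where $m=\lceil\log^{d+1}n\rceil$. Fix an element of the net. Given the past, the probability that a transition is not free and lands within $Cn^{-2}$ of this element's prediction is $O(n^{-2})$. The probability of $m$ such transitions is at most $(C/n)^m$.

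By a union bound, with probability tending to one no element of $\mathcal A$ fits $m$ non-free transitions exactly. Since $\hat V$ fits at least as many transitions as $V$, it fits all but at most $m$ of the free ones.

Partition $\mathbb T$ into cubes of side $\delta_n\asymp n^{-1/(2d)}$. By Bernstein's inequality, with probability tending to one each cube contains at least $c\sqrt n$ starting points of free transitions. So $\hat\Phi_\Delta=\Phi_\Delta$ somewhere in each cube. We work on this event, and write $\approx$ for equality up to $O(n^{-a})$ for every $a$.

Let $f$ be the difference of the lifts of the two maps. It is uniformly Lipschitz, so after subtracting one integer vector it vanishes somewhere in each cube. It is also bounded in each $C^r$. Interpolation gives
$$\|f\|_\infty\lesssim\delta_n\|f\|_{C^1}\lesssim\delta_n\|f\|_\infty^{1-1/r}.$$
Thus $\|f\|_\infty\lesssim\delta_n^r$ for all $r$, and $\hat\Phi_\Delta\approx\Phi_\Delta$ in every $C^r$ as maps of the torus.

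**The vector field.** Let $x_*$ minimise $V$, and put $H=\nabla^2V(x_*)>0$ and $w=\nabla V-\nabla\hat V$. By the implicit function theorem, $\hat\Phi_\Delta$ has a fixed point $\hat x\approx x_*$. It is a critical point of $\hat V$, because $\hat V$ strictly decreases along non-constant orbits. Hence $e^{-\Delta\nabla^2\hat V(\hat x)}\approx e^{-\Delta H}$. Taking logarithms of positive matrices shows that the Taylor terms $w_0,w_1$ of $w$ at $x_*$ are $\approx0$.

Suppose $w_j\approx0$ for $j<r$, where $r\ge2$. By variation of constants, the Taylor term of degree $r$ of $\hat\Phi_\Delta-\Phi_\Delta$ at $x_*$ is
$$\approx\int_0^\Delta e^{-(\Delta-t)H}w_r(e^{-tH}y)\,dt .$$
In an eigenbasis of $H$, this operation multiplies each coefficient of $w_r$ by a positive number. So $w_r\approx0$, and by induction this holds for every $r$.

A vector field is invariant under its own flow, so $w\circ\Phi_\Delta\approx\Phi_\Delta'w$ uniformly. Iterate this $k=\lceil\log n\rceil$ times, starting in a small ball around $x_*$ on which $|\Phi_{k\Delta}(x)-x_*|\le e^{-ck}$. Taylor's formula gives, on that ball and for all $r,a$,
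$$|w(x)|\le C^k\big(C_re^{-crk}+O(n^{-a})\big),$$
where $c,C$ do not depend on $r,a$. Hence $w\approx0$ on the ball.

By the two-constants theorem, a bounded holomorphic function on a strip that is at most $\eta$ on a real interval is $O(\eta^{c})$ on any fixed compact real set. Applying this in each variable gives $w\approx0$ on $\mathbb T$. Interpolation gives the same in every $C^r$.

**The posterior.** By (3) and Hölder continuity, the kernels $q_\nu$ computed from $\hat V$ and $V$ differ by $\approx0$, uniformly on $\mathcal V_M$. The probability that some non-free transition lands within $2n^{-2}$ of $\Phi_\Delta(X_{i-1})$ is $O(1/n)$. Outside this event all transitions are classified correctly. The two posterior densities then have ratio $1+O(n^{-2})$. This preserves the total variation bound and (11), and hence the proof of Theorem 7. ∎

## 5. Proof of Proposition 10

### 5.1. Preliminaries

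On $\mathbb R^d$ write $\operatorname{Op}(\sigma)f(\zeta)=(2\pi)^{-d}\int e^{i\omega\cdot\zeta}\sigma(\zeta,\omega)\mathcal Ff(\omega)\,d\omega$. We use the standard calculus for symbols in $S^m=S^m_{1,0}$ [12, Section 18.1]:

- operators of order $m$ map $H^r$ to $H^{r-m}$;
- the symbol of a composition is the product of the symbols, up to one order lower;
- a composition is smoothing if the symbols have disjoint supports.

All bounds depend on finitely many symbol seminorms. A *conic cut-off* is a smooth function $\beta(\omega)$ that vanishes near zero and is homogeneous of degree zero for large $|\omega|$.

**Lemma 13.** *Let $c(t,x,\zeta)$ be smooth and compactly supported in $\mathbb R\times\mathbb T\times\mathbb R^d$, and let $u(t,x,\zeta)\in\mathbb R^d$ be smooth. Suppose $\nabla_x(\omega\cdot u)\ne0$ on $\operatorname{supp}c$ for all nonzero $\omega$ in a closed cone $\Gamma$. Define*
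$$\mathcal Nf(\zeta)=\iint c(t,x,\zeta)\,f\big(\zeta+tu(t,x,\zeta)\big)\,dx\,dt .$$
*For a conic cut-off $\beta$ supported in $\Gamma$, the operator $\mathcal N\operatorname{Op}(\beta)$ has a symbol in $S^{-1}$. Modulo $S^{-2}$ this symbol is*
$$2\pi\beta(\omega)\int c(0,x,\zeta)\,\delta_0\big(\omega\cdot u(0,x,\zeta)\big)\,dx .$$
*The symbol remains in $S^{-1}$ if the time integral is restricted to an interval $[0,\delta]$.*

*Proof.* The symbol is $\beta\sigma$ with $\sigma=\iint ce^{it\omega\cdot u}\,dx\,dt$. Write $\omega=\mu\eta$ with $|\eta|=1$. The map $x\mapsto\eta\cdot u$ is a submersion on the support of $c$. It therefore pushes $c\,dx$ forward to a smooth compactly supported density $k(t,\zeta,\eta,y)$. With $\check k(t,\zeta,\eta,\tau)=\int ke^{i\tau y}dy$,
$$\sigma=\int\check k(t,\zeta,\eta,\mu t)\,dt .$$
All derivatives of $\check k$ decay rapidly in $\tau$. After $j$ derivatives in $\mu$ and any number in $(\zeta,\eta)$, the integral is bounded by
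$$C\int|t|^j(1+\mu|t|)^{-j-3}\,dt\lesssim\mu^{-1-j}.$$
This holds on any time interval. Replacing the first argument of $\check k$ by zero produces an error with one more factor $|t|$, hence a symbol of order $-2$. Finally $\int_{\mathbb R}\check k(0,\zeta,\eta,\mu t)\,dt=2\pi\mu^{-1}k(0,\zeta,\eta,0)$. ∎

To treat small jumps we rescale $z=\epsilon\zeta$. Put
$$Z_t^\epsilon(x,\zeta)=\epsilon^{-1}Z_t(x,\epsilon\zeta),\qquad v^\epsilon(x,\zeta)=\epsilon^{-1}v(x,\epsilon\zeta),\qquad W_t^\epsilon(x,\zeta)=Z_{-t}^\epsilon(\Phi_t(x),\zeta).$$
These functions extend smoothly to $\epsilon=0$. The map $W^\epsilon_t(x,\cdot)$ is the inverse of $Z^\epsilon_t(x,\cdot)$. Both $W_t^\epsilon$ and $Z_{-t}^\epsilon$ have the form $\zeta+tu$, with $u=-v^\epsilon$ at $t=0$.

The next lemma rules out cancellation between stationary points, whatever the value of $\Delta$.

**Lemma 14.** *Let $\epsilon\ge0$ and suppose $\nabla_x(\omega\cdot v^\epsilon)(x,\zeta)\ne0$. For all sufficiently large $t$, the gradient $\nabla_x(\omega\cdot W_t^\epsilon)$ is nonzero at the point $(x,Z_t^\epsilon(x,\zeta))$.*

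*Proof.* Put $\eta_t(x)=\Phi_t'(x)^{-\top}\omega$, which solves $\dot\eta=\nabla^2V(\Phi_t(x))\eta$. By the chain rule, the gradient in question is $\Phi_t'(x)^\top\varrho(t)$, where
$$\varrho(t)=\epsilon^{-1}\big(\eta_t(x+\epsilon\zeta)-\eta_t(x)\big).$$
For $\epsilon=0$ this is read as $\partial_\zeta\eta_t(x)$. The function $\varrho$ is analytic, and it is not identically zero because $\varrho'(0)=-\nabla_x(\omega\cdot v^\epsilon)$.

Take $C>\sup\|\nabla^2V\|$ and $y=x+\epsilon\zeta$. According as $\epsilon>0$ or $\epsilon=0$, consider the curve
$$\big(\Phi_t(x),\Phi_t(y),e^{-Ct}\eta_t(x),e^{-Ct}\eta_t(y)\big)\quad\text{or}\quad\big(\Phi_t(x),e^{-Ct}\Phi_t'(x)\zeta,e^{-Ct}\eta_t(x),e^{-2Ct}\varrho(t)\big).$$
It solves an autonomous analytic equation. Gradient orbits of a Morse function converge to critical points, so the curve converges to an equilibrium. The linearisation there is block diagonal with invertible symmetric blocks. The curve thus eventually lies in the local stable manifold, which is analytic and on which all eigenvalues $-a_i$ are real and negative.

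By the Poincaré–Dulac theorem, such a field is analytically conjugate to a polynomial field with only resonant monomials; see [14, Sections 5 and 7] for this and the preceding fact. In those coordinates the $i$-th component of a solution is $e^{-a_it}$ times a polynomial in $t$.

An analytic function of the curve is therefore, for large $t$, a convergent series $\sum_\mu e^{-\mu t}\wp_\mu(t)$. Here the $\wp_\mu$ are polynomials and the real exponents $\mu$ increase to infinity. Either all $\wp_\mu$ vanish, or the first nonzero term dominates by Taylor's formula. Apply this to a component of $e^{-Ct}\varrho$, respectively $e^{-2Ct}\varrho$, that is not identically zero. ∎

### 5.2. A duality inequality

Lift $h$ periodically to $\mathbb R^d$ and set $h_\epsilon(\zeta)=\epsilon^{d/2}h(\epsilon\zeta)$ for $0<\epsilon\le1$. After this unitary change of scale, the adjoint of $S_t$ acts on $\Psi\in C_c^\infty(\mathbb T\times\mathbb R^d)$ by
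$$S_t^*\Psi(x,\zeta)=j_{-t}(x)\,\Psi\big(\Phi_{-t}(x),Z^\epsilon_{-t}(x,\zeta)\big).$$
Put $\dot\Psi=\partial_tS_t^*\Psi|_{t=0}$ and $\mathcal M\Psi=\int\Psi(x,\cdot)\,dx$. For $m\in\mathbb N$ we have $\int_0^{m\Delta}S_th\,dt=\sum_{j<m}S_{j\Delta}Th$. Integrating $\partial_t\langle h_\epsilon,S_t^*\Psi\rangle=\langle h_\epsilon,S_t^*\dot\Psi\rangle$ over $[0,m\Delta]$ therefore gives
$$\big|\langle h_\epsilon,\mathcal M\Psi\rangle-\langle h_\epsilon,\mathcal MS_{m\Delta}^*\Psi\rangle\big|\le C\|Th\|\,\|\dot\Psi\|_{L^2}.\tag{16}$$
The constant depends on $m$ and on a bound for the support of $\Psi$, but not on $\epsilon$. For products $(a\otimes f)(x,\zeta)=a(x)f(\zeta)$, a change of variables gives
$$\mathcal MS_t^*(a\otimes f)(\zeta)=\int a(x)f\big(W_t^\epsilon(x,\zeta)\big)\,dx.\tag{17}$$

### 5.3. The estimate at a single scale

Let $B_R$ be the ball of radius $R$ around the origin.

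**Lemma 15.** *Let $\mathcal I\subset[0,1]$ and $\mathcal K\subset\mathbb R^d\setminus\{0\}$ be compact, with $\epsilon\zeta\notin\mathbb Z^d$ for $\epsilon\in\mathcal I\setminus\{0\}$ and $\zeta\in\mathcal K$. There is $R\ge1$ with the following property. For $\epsilon\in\mathcal I\setminus\{0\}$ and smooth $g$ supported in $\mathcal K$, there is $r\in C_c^\infty(B_R)$ such that, uniformly in $\epsilon$, $g$ and $h$,*
$$\|r\|_{H^1}\lesssim\|g\|_{H^{1/2}},\qquad|\langle h_\epsilon,g-r\rangle|\lesssim\|Th\|\,\|g\|_{H^{1/2}}.$$

*Proof.* Call a function *negligible* if its $H^1$-norm is $O(\|g\|_{H^{1/2}})$. The low-frequency part of $g$ is negligible. By compactness and partitions of unity, it suffices to treat a piece $\chi\operatorname{Op}(\beta)g$ for which $\epsilon$, the support of $\chi$ and the directions in the support of $\beta$ are close to a given point $(\epsilon_0,\zeta_0,\omega_0)\in\mathcal I\times\mathcal K\times S^{d-1}$.

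By admissibility, $\omega_0\cdot v^{\epsilon_0}(\cdot,\zeta_0)$ has a regular zero $x_0$. Choose $m$ so that Lemma 14 applies there at $t=m\Delta$. Take a smooth $a\ge0$ supported near $x_0$ with $a(x_0)>0$, and a smooth $w$ supported near $0$ with $w(0)=1$. Let $\tilde\chi,\tilde\beta$ be slightly larger cut-offs, equal to one near the supports of $\chi,\beta$.

We take all supports small enough that both non-vanishing gradient conditions persist on them, and that
$$\sigma_{-1}(\zeta,\omega)=2\pi\int a(x)\,\delta_0\big(\omega\cdot v^\epsilon(x,\zeta)\big)\,dx\ge\frac c{|\omega|}$$
there. Define
$$f=\operatorname{Op}(\chi\beta/\sigma_{-1})g,\qquad\Psi=\int w(t)\,S_t^*(a\otimes f)\,dt .$$
Then $\operatorname{supp}f\subset\operatorname{supp}\chi$ and $\|f\|_{H^{-1/2}}\lesssim\|g\|_{H^{1/2}}$, and $f-\operatorname{Op}(\tilde\beta)f$ is negligible. We examine the three terms in (16).

*The term $\mathcal M\Psi$.* By (17), this is the operator of Lemma 13 applied to $f$, with amplitude $w(t)a(x)\tilde\chi(\zeta)$. That operator is bounded on $H^1$ and has principal symbol $\sigma_{-1}$ on the support of $\chi\beta$. By the composition rule,
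$$r_1=\chi\operatorname{Op}(\beta)g-\mathcal M\Psi$$
is negligible.

*The term $r_2=\mathcal MS^*_{m\Delta}\Psi$.* Use (17) and replace $f$ by $\tilde\chi\operatorname{Op}(\tilde\beta)f$, at a negligible cost. Fourier inversion leads to the integrals
$$\int a(x)\,\tilde\chi\big(W^\epsilon_{m\Delta+t}(x,\zeta)\big)\,e^{i\omega\cdot W^\epsilon_{m\Delta+t}(x,\zeta)}\,dx,\qquad t\in\operatorname{supp}w,\quad\omega\in\operatorname{supp}\tilde\beta .$$
By the choice of $m$, the phase has no stationary point in $x$. These integrals and their $\zeta$-derivatives decay faster than any power of $|\omega|$. Hence $r_2$ is negligible.

*The term $\dot\Psi$.* We have $\dot\Psi=-\int w'(t)S_t^*(a\otimes f)\,dt$. A change of variables shows that
$$\langle S_t^*\Psi_1,S_t^*\Psi_2\rangle=\iint\Psi_1\overline{\Psi_2}\ \frac{j_t(x+\epsilon\zeta)}{j_t(x)}\,dx\,d\zeta .$$
Expanding the square and using the group property gives
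$$\|\dot\Psi\|^2_{L^2}=\int\overline{f(\zeta)}\iint c(\tau,x,\zeta)\,f\big(Z^\epsilon_{-\tau}(x,\zeta)\big)\,dx\,d\tau\,d\zeta,$$
where
$$c=\tilde\chi(\zeta)\,a(x)\,a(\Phi_{-\tau}(x))\,j_{-\tau}(x)\int w'(t)w'(t+\tau)\frac{j_t(x+\epsilon\zeta)}{j_t(x)}\,dt .$$
By Lemma 13, the inner double integral has $H^{1/2}$-norm $O(\|g\|_{H^{1/2}})$. Pairing it with $f\in H^{-1/2}$ gives $\|\dot\Psi\|_{L^2}\lesssim\|g\|_{H^{1/2}}$.

Now (16) proves the claim for this piece, with $r=r_1+r_2$. Supports and symbol bounds are uniform in $\epsilon$, by smoothness up to $\epsilon=0$. ∎

### 5.4. Small jumps and conclusion

Near $z=0$ the remainder $r$ occurs at every scale and is not a compact error. We absorb it using the contraction of the flow at a minimum of $V$. For $\epsilon_1\le1/4$, to be chosen below, put
$$\mathfrak m=\sup\big\{|\langle h_\epsilon,g\rangle|:\ 0<\epsilon\le\epsilon_1,\ g\in C_c^\infty(B_1),\ \|g\|_{H^{1/2}}\le1\big\}.$$
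Define $\mathfrak m'$ in the same way, with $g$ supported in $\mathcal K=\{1/2\le|\zeta|\le2\}$. Both are finite since $h\in L^2$.

Take $\chi$ supported in $\mathcal K$ with $\sum_{j\ge0}\chi(2^j\zeta)=1$ on $B_1\setminus\{0\}$. For $g\in C_c^\infty(B_1)$,
$$\langle h_\epsilon,g\rangle=\sum_{j\ge0}\langle h_{2^{-j}\epsilon},g_j\rangle,\qquad g_j(\zeta)=2^{-jd/2}\chi(\zeta)g(2^{-j}\zeta).$$
By scaling of the $H^{1/2}$-seminorm, Hölder's inequality and the embedding $H^{1/4}\subset L^{4d/(2d-1)}$,
$$\|g_j\|_{H^{1/2}}\lesssim2^{-j/2}\|g\|_{H^{1/2}}+\|g\|_{L^2(B_{2^{1-j}})}\lesssim2^{-j/4}\|g\|_{H^{1/2}}.$$
Thus $\mathfrak m\lesssim\mathfrak m'$. Lemma 15 with $\mathcal I=[0,1/4]$ now yields
$$\mathfrak m\le C_2\|Th\|+C_2\sup\big\{|\langle h_\epsilon,r\rangle|:\ 0<\epsilon\le\epsilon_1,\ r\in C_c^\infty(B_R),\ \|r\|_{H^1}\le1\big\},\tag{18}$$
where $C_2$ and $R$ do not depend on $\epsilon_1$.

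Let $x_*$ minimise $V$. For an integer $m$ put
$$\Sigma=\Phi'_{m\Delta}(x_*)=e^{-m\Delta\nabla^2V(x_*)},\qquad\rho=2R\|\Sigma\|.$$
Take $m$ large enough that $\rho\le1$. As $(x,\epsilon)\to(x_*,0)$, the map $Z^\epsilon_{m\Delta}(x,\cdot)$ converges to $\Sigma$ in $C^1(B_R)$. So for $x$ near $x_*$, small $\epsilon$, and $r$ as in (18), the function
$$r_x(\zeta)=\rho^{d/2}\,r\big(W^\epsilon_{m\Delta}(x,\rho\zeta)\big)$$
is supported in $B_1$ and satisfies
$$\|r_x\|_{L^2}^2\le2\det\Sigma,\qquad\|\nabla r_x\|_{L^2}^2\le8\rho^2\|\Sigma^{-1}\|^2\det\Sigma .$$
Since $\|\Sigma^{-1}\|\det\Sigma\le\|\Sigma\|^{d-1}$, interpolation gives
$$\|r_x\|^2_{H^{1/2}}\le\|r_x\|_{L^2}\|r_x\|_{H^1}\le CR\|\Sigma\|^d$$
with an absolute constant $C$.

Fix $m$ so large that the right side is at most $(2C_2)^{-2}$. Then fix $\epsilon_1$, and a smooth probability density $a$ supported near $x_*$, so that these bounds hold for $\epsilon\le\epsilon_1$ and $x\in\operatorname{supp}a$.

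Apply (16) to $\Psi=a\otimes r$. Here $\mathcal M\Psi=r$ and $\|\dot\Psi\|_{L^2}\lesssim\|r\|_{H^1}$. By (17),
$$|\langle h_\epsilon,r\rangle|\le C\|Th\|+\int a(x)\,|\langle h_{\rho\epsilon},r_x\rangle|\,dx\le C\|Th\|+\frac{\mathfrak m}{2C_2}.$$
Inserting this into (18) gives $\mathfrak m\lesssim\|Th\|$.

Finally, split a smooth $g$ on $\mathbb T$ by a fixed partition of unity. The piece supported in $B_{\epsilon_1}$ is controlled by $\mathfrak m$. The other pieces lift to compact subsets of $\mathbb R^d\setminus\mathbb Z^d$. For them use Lemma 15 with $\mathcal I=\{1\}$, together with $|\langle h,r\rangle|\lesssim\|h\|_{H^{-1}}\|r\|_{H^1}$. Altogether
$$|\langle h,g\rangle|\lesssim\big(\|Th\|+\|h\|_{H^{-1}}\big)\|g\|_{H^{1/2}},$$
and the proposition follows by duality. ∎

## 6. Proof of Proposition 11

Regard $f=\chi g$ as a compactly supported function on $\mathbb R^d$, so that $\|f\|_{H^{-1/2}}\lesssim\|g\|_{H^{-1/2}}$. The function $\int_0^\Delta S_tf\,dt$ is supported in a fixed compact set, and its periodisation is $T(\chi g)$. It therefore suffices to bound it in $L^2(\mathbb T\times\mathbb R^d)$.

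Since $0$ is a regular value, there are a smooth partition $1=a_1(x)+a_2(x)$ and a closed conic neighbourhood $\Gamma$ of the first axis such that, for $z$ near $z_0$ and $\omega\in\Gamma\setminus\{0\}$,
$$\nabla_x(\omega\cdot v)\ne0\ \text{ on }\operatorname{supp}a_1,\qquad\omega\cdot v\ne0\ \text{ on }\operatorname{supp}a_2 .$$
Choose a smaller cone $\Gamma_0$, and a conic cut-off $\beta$ supported in $\Gamma$ that equals one at large frequencies in a conic neighbourhood of $\overline{\Gamma_0}$. The rapid decay of $\mathcal F\chi$ gives $\|f-\operatorname{Op}(\beta)f\|_{H^1}\lesssim\|g\|_{H^{-1/2}}$. Let $\tilde\chi$ be supported near $z_0$ and equal to one on $\operatorname{supp}\chi$.

The generator of $S_t$ is $\mathcal X=b(x)\cdot\nabla_x+v\cdot\nabla_z+\operatorname{div}b(x+z)$. Treating $x$ as a parameter, put
$$\Psi(x,\cdot)=\operatorname{Op}\Big(\frac{a_2\tilde\chi\beta}{i\,\omega\cdot v}\Big)f .$$
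This symbol and its derivatives in $(x,z)$ have order $-1$. Hence $\Psi$ and $\mathcal X\Psi-a_2\otimes f$ both have $L^2$-norm $O(\|g\|_{H^{-1/2}})$. Since $\int_0^\Delta S_t\mathcal X\Psi\,dt=S_\Delta\Psi-\Psi$, the contribution of $a_2\otimes f$ is of the required size.

For $a_1\otimes f$, the group property reduces the problem to a short time interval $[0,\delta]$. Expanding the square as in Lemma 15 gives
$$\Big\|\int_0^\delta S_t(a_1\otimes f)\,dt\Big\|_{L^2}^2=2\operatorname{Re}\int\overline{f(z)}\int_0^\delta\!\!\int c(\tau,x,z)\,f\big(Z_\tau(x,z)\big)\,dx\,d\tau\,dz .$$
Here $c$ is smooth and contains the factor $a_1(x)\tilde\chi(z)$. For small $\delta$, the last assertion of Lemma 13 bounds the right side by $C\|g\|^2_{H^{-1/2}}$. ∎

## 7. Proof of Proposition 3

(a) By Hermite interpolation, there is $m_d$ such that trigonometric polynomials of degree at most $m_d$ realise arbitrary jets of order four at any $4d$ distinct points. By the parametric Sard theorem, $V$ and $\partial_1V$ are Morse functions for almost every $P$.

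Normalise $|\omega|=|\zeta|=1$ in Definition 1. The functions there form two families $f_p$, each indexed by a manifold of dimension at most $2d-1$. Every $f_p$ has mean zero and depends affinely on $P$. Suppose that some $f_p$ has no regular zero.

If $d\ge2$, then $f_p$ has infinitely many zeros, because a finite set does not disconnect $\mathbb T$. Choose distinct zeros $x_1,\dots,x_{2d}$. For the first family, choose them so that all $4d$ points $x_i,x_i+z$ are distinct. They solve the $2d(d+1)$ equations
$$f_p(x_i)=0,\qquad\nabla f_p(x_i)=0.$$
The left sides depend surjectively on $P$, by Hermite interpolation and because a directional derivative maps the polynomials of degree at most $r$ onto those of degree at most $r-1$. Apart from $P$ there are at most $2d^2+2d-1$ unknowns. The solutions $(P,p,x_1,\dots,x_{2d})$ therefore form a manifold of smaller dimension than the space of polynomials. Its projection onto that space is a null set.

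If $d=1$, then $f_p$ either vanishes identically or has a zero of odd order, which must be at least three. So $f_p=f_p'=f_p''=0$ at some point. These are three independent equations in at most two unknowns besides $P$, and the same argument applies.

(b) We first show that $t\mapsto\langle Q_t^\nu e_k,e_l\rangle$ is real analytic. Rescale time to $[0,1]$. The $m$-jump term of $Q^\nu_te_k(x)$ is then $(\lambda t)^m/m!$ times an average of $e_k(y(1))$, where $y(0)=x$ and $\dot y=tb(y)$ between $m$ real jumps. For complex $t$ near a bounded real interval, Gronwall's inequality gives $|\operatorname{Im}y|\lesssim|\operatorname{Im}t|$, uniformly in the jumps. So $y$ stays in the strip where $b$ is holomorphic, and the series converges uniformly.

Choose $l\ne0$ with $\hat V(l)\ne0$. At $t=0$, the derivatives of
$$\langle Q^\nu_te_k,e_{k+l}\rangle\qquad\text{and}\qquad\langle Q^\nu_te_{k+l},e_k\rangle$$
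are nonzero multiples of $k\cdot l$ and $(k+l)\cdot l$, respectively. These cannot both vanish. For each $k$, the two analytic functions thus have at most countably many common zeros.

If $\Delta$ lies outside the union of these sets, (2) forces $\hat h(k+l)=\hat h(k)$ for all $k$. Since $\sum_j\langle k+jl\rangle^{-1}=\infty$, the only such $h\in H^{-1/2}$ is zero. ∎
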